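\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Optimal Rank-Based Sampling Designs for Nonparametric Density Estimation: Two Measurements per Ranked Set Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a density can be estimated when only $N$ units can be measured, but sets of $s$ units can be ranked at no cost. The design is part of the problem: it may be sequential and may measure any number of units in a set. For densities of H\"older smoothness $\beta>1/2$ that are bounded away from zero on an interval, the minimax mean integrated squared error over all designs is of order
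\[
\min\big\{N^{-2\beta/(2\beta+1)},\ (Ns)^{-\beta/(\beta+1)}+N^{-2\beta}\big\},
\]
uniformly in $N$ and $s$. A nonadaptive design with at most two measurements per set attains this rate. Designs with one measurement per set, which include ranked set sampling and partially rank-ordered set sampling, miss it by a power of $N$ over a wide range of set sizes. The lower bound comes from a general inequality: under any sequential design, ranking adds at most $2s+1$ per measurement to the trace of the Fisher information. We then find the optimal rate for rankers who only form ordered subsets, provided that the subsets are no coarser than the optimal bandwidth, and we identify the subset size at which partial ranking starts to cost accuracy. Finally, we show that a kernel estimator based on systematic samples from the sets attains the rate $(Ns)^{-\beta/(\beta+1)}$ in the interior under unknown local ranking errors.
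\end{abstract}

\section{Introduction}

Estimating a density without a parametric model takes many observations. This is a serious obstacle in agricultural, environmental and medical studies, where one observation may require a harvest or a laboratory assay. In such studies the units can often be compared cheaply, by eye or through an auxiliary variable. Rank-based designs use these comparisons to decide which units to measure.

In ranked set sampling (RSS), due to McIntyre (1952), a set of $s$ units is ranked, one unit of a prescribed rank is measured, and the others are discarded. In the partially rank-ordered set (PROS) design of Ozturk (2011), the ranker only sorts the set into $n$ ordered subsets of size $m$, and one unit from a prescribed subset is measured. Chen (1999) and Barabesi and Fattorini (2002) studied kernel density estimation under RSS. Nazari, Jafari Jozani and Kharrati-Kopaei (2014) treated perfect and imperfect PROS sampling. They showed that, for a fixed set size, the mean integrated squared error (MISE) is smaller than under simple random sampling (SRS) by a term of order $1/N$, where $N$ is the number of measurements. This is of lower order than the MISE itself. Such results compare given designs, and they leave open how much ranking can achieve and which design achieves it.

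In this paper, we answer these questions by minimizing the risk over designs as well as estimators. For fully ranked sets and smoothness $\beta$, the best possible MISE is of order
\begin{equation}\label{rate}
\min\big\{N^{-2\beta/(2\beta+1)},\ (Ns)^{-2\beta/(2\beta+2)}+N^{-2\beta}\big\}.
\end{equation}
A design that measures one unit per set cannot do better than the same expression with $2\beta+3$ in place of $2\beta+2$. Two units per set attain \eqref{rate}, and neither further units nor sequential choices improve the order. For $\beta=2$, ranking improves on the SRS rate as soon as $s\gg N^{1/5}$, whereas RSS and PROS sampling cannot do so unless $s\gg N^{2/5}$. For partial ranking we find a second transition. If $h$ is the optimal bandwidth under full ranking, subsets of size up to $\sqrt{sh}$ lose nothing in order, and larger subsets lead to a different exponent.

Designs with several measurements per set have been proposed as a way to save ranking effort; see Wang et al.\ (2004) for cost considerations, Ghosh and Tiwari (2008) for the distribution function, and Javier (2019) for partially ranked sets. Zamanzade and Al-Omari (2016) used nearly equally spaced ranks from one large set to estimate the mean and variance. At a given set size, sharing a set makes a balanced sample mean less precise, because order statistics are positively correlated. For the density this correlation is useful, since it cancels in a spacing. On the Fisher information of prescribed designs, see Park (1996), Chen (2000) and Hatefi and Jafari Jozani (2015). Huang (1997) established efficiency for the distribution function within balanced RSS. We know of no earlier bound that covers all sequential rank-based designs.

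The closest analogue of \eqref{rate} is in distributed estimation, where Yuan et al.\ (2025) obtain the same exponents, up to logarithmic factors, under a budget of bits. There each terminal sees its whole sample and sends finitely many bits. Here no value is seen before it is paid for, and a measurement is a real number. We take from that literature the plan of combining a trace bound with the van Trees inequality (Barnes et al., 2020).

The paper is organized as follows. Section 2 defines the designs and proves the information inequality. Section 3 gives the lower bounds, an optimal design and estimator, and the resulting minimax rates. Section 4 studies a kernel estimator under ranking errors. Section 5 compares the designs for twice differentiable densities.

\section{Background and preliminary results}

In this section, we describe the class of designs and then bound the information that any of them can collect.

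\subsection{Rank-based sampling designs}

There is an unlimited supply of independent sets. Each consists of $s=nm$ independent units with density $f$ and distribution function $F$. The ranker divides a set into subsets $d_1,\dots,d_n$, where $d_j$ holds the order statistics $X_{(r)}$ with $(j-1)m<r\le jm$. Full ranking is the case $m=1$. The ranker does not compare units from different sets, and makes no errors until Section 4.

A \emph{design with budget $N$} makes at most $N$ measurements, one after another. At each step it chooses a set, new or already used, and a subset that is not exhausted. It then measures a unit drawn at random from the unmeasured units of that subset. The choice may depend on all earlier results and on external randomization. If it does not depend on earlier results, the design is \emph{nonadaptive}.

Balanced and unbalanced RSS and PROS designs belong to this class. So does SRS, which results from choosing a random subset of a new set at each step. Any design can be imitated under full ranking with the same $s$, by drawing a rank at random from the subset and then forgetting it. Hence lower bounds for $m=1$ hold for every $m$.

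\subsection{Notation and a general information inequality}

Fix $\beta>1/2$ and $B>1$, and put $D=\lceil\beta\rceil-1$. Let $\cF$ be the class of densities on $[0,1]$ with
\[
1/B\le f\le B,\qquad |f^{(D)}(x)-f^{(D)}(y)|\le B|x-y|^{\beta-D}.
\]
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $\beta$ and $B$, and $a\asymp b$ if also $b\lesssim a$. Our object is
\[
\cR(N,n,m)=\inf_{\text{designs}}\ \inf_{\hat f}\ \sup_{f\in\cF}\ \E\int_0^1(\hat f-f)^2 .
\]

The results of this subsection hold for any density $f$ on the line. Suppose that $m=1$. The measured values of a set cut the line into intervals, which we call \emph{gaps}. A gap $G$ has probability $F(G)=\int_Gf$ and contains a known number $M_G$ of unmeasured units of its set. By the Markov property of order statistics and induction on the number of steps, given the data these units form independent samples from $f$ restricted to the gaps. Up to a factor free of $f$, the likelihood is
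\begin{equation}\label{lik}
\cL=\prod_i f(X_i)\prod_G F(G)^{M_G},
\end{equation}
where the $X_i$ are the measured values and $G$ runs over the gaps of all sets used.

A sequential design could try to exploit gaps that happen to be crowded. The first lemma limits what it can gain.

\begin{lemma}\label{gaps}
If $m=1$, every design with budget $N$ satisfies
\[
\E\sum_G\frac{\{M_G-sF(G)\}^2+M_G\{1-F(G)\}}{F(G)}\le(2s+1)N .
\]
\end{lemma}

\begin{proof}
For one set, let $V=\sum_GM_G(M_G+1)/F(G)$. Before any measurement $V=s(s+1)$. Suppose that the design measures the $j$-th of the $M$ units in a gap. The probability of the gap is then divided in proportions $U$ and $1-U$, where $U$ has the $\mathrm{Beta}(j,M+1-j)$ law given the past. We have
\[
\E\frac{(j-1)j}{U}+\E\frac{(M-j)(M-j+1)}{1-U}
=jM\,1\{j>1\}+(M-j+1)M\,1\{j<M\}\le M(M+1).
\]
Thus the sum of $V-s(s+1)$ over all sets is a supermartingale starting at zero. For a set with $k$ measurements, $\sum_GM_G=s-k$ and $\sum_GF(G)=1$. Its contribution to the sum in the lemma is therefore $V-s(s+1)+(2s+1)k$. Summing over sets and taking expectations gives the result.
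\end{proof}

\begin{theorem}\label{trace}
Let $g_1,\dots,g_K$ be bounded, orthonormal in $L^2(f)$, and satisfy $\int g_af=0$. Let $\mathcal I$ be the Fisher information matrix at $\theta=0$ in the model $f(1+\sum_a\theta_ag_a)$. For every $m$ and every design with budget $N$,
\[
\operatorname{tr}\mathcal I\le N\sup_x\sum_{a=1}^Kg_a^2(x)+(2s+1)N .
\]
\end{theorem}

\begin{proof}
Forgetting ranks cannot increase the information, so we may take $m=1$. By \eqref{lik}, at $\theta=0$,
\begin{equation}\label{obs}
-\frac{\partial^2\log\cL}{\partial\theta_a^2}=\sum_ig_a^2(X_i)+\sum_G\frac{M_G}{F(G)^2}\Big(\int_Gg_af\Big)^2 .
\end{equation}
Bessel's inequality for the function $1_G-F(G)$ gives $\sum_a(\int_Gg_af)^2\le F(G)\{1-F(G)\}$. Now sum \eqref{obs} over $a$, take expectations and apply Lemma \ref{gaps}.
\end{proof}

\begin{remark}\rm
The term $(2s+1)N$ is sharp within a factor of two. Consider a nonadaptive design with $m=1$, exactly $N$ measurements and no empty gap. Then $\E\{M_G/F(G)\}=s$. By Parseval's identity, the expectation of the last term of \eqref{obs}, summed over a complete system of mean zero functions, is $\sum_G(s-M_G)=(s+1)N$. All such designs therefore gain the same total information from ranking. They differ in how they divide it among directions. Single measurements put most of it on low frequencies, while pairs can spread it over all the frequencies that matter for the density.
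\end{remark}

\section{Density estimation based on optimal rank-based samples}

In this section, we first obtain lower bounds and then construct a design and an estimator that attain them. The results are expressed through the bandwidths
\[
h_0=N^{-\frac1{2\beta+1}},\quad h_1=(Ns)^{-\frac1{2\beta+2}},\quad h_2=(Nn\sqrt s)^{-\frac1{2\beta+5/2}},\quad h_3=(Nn)^{-\frac1{\beta+2}},\quad h_4=\frac1N,
\]
and $h_*=\max(h_1,h_2,h_3,h_4)$. Direct calculation gives
\begin{equation}\label{ratios}
\Big(\frac{h_0}{h_1}\Big)^{2\beta+1}=sh_1,\qquad
\Big(\frac{h_2}{h_1}\Big)^{2\beta+5/2}=\frac m{\sqrt{sh_1}},\qquad
\Big(\frac{h_3}{h_1}\Big)^{\beta+2}=mh_1^\beta=\frac{m}{\sqrt{sh_1}\sqrt{Nh_1}}.
\end{equation}

\subsection{Lower bounds}

Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. For a positive integer $K$, let $I_a=((a-1)/K,a/K)$, $\phi_a(x)=\phi(Kx-a+1)$ and
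\[
f_\theta=1+\sum_{a=1}^K\theta_a\phi_a,\qquad|\theta_a|\le\varepsilon=cK^{-\beta}.
\]
Here $c$ is so small that $f_\theta\in\cF$ and $1/2\le f_\theta\le2$. Write $\partial_a=\partial/\partial\theta_a$. Then $|\partial_aF_\theta|\le1/K$, and
\begin{equation}\label{local}
f_\theta(x)\text{ and }F_\theta(x)\text{ do not depend on }\theta_a\text{ when }x\notin I_a .
\end{equation}
All likelihoods $\cL(\theta)$ below have a support free of $\theta$, and their logarithms have bounded continuous derivatives of the first two orders. We put $O_a=-\partial_a^2\log\cL$. The next lemma is the van Trees inequality (Gill and Levit, 1995), restricted to events.

\begin{lemma}\label{vt}
Let $A_1,\dots,A_K$ be events determined by the data. Suppose that, for all $\theta$,
\[
\sum_a\P_\theta(A_a)\gtrsim K\qquad\text{and}\qquad\sum_a\E_\theta[O_a1_{A_a}]\lesssim K^{2\beta+1}.
\]
Then every estimator satisfies $\sup_\theta\E_\theta\int(\hat f-f_\theta)^2\gtrsim K^{-2\beta}$.
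\end{lemma}

\begin{proof}
Let $\hat\theta_a$ be $\int\hat f\phi_a/\int\phi_a^2$, truncated to $[-\varepsilon,\varepsilon]$. Then $\int(\hat f-f_\theta)^2\gtrsim K^{-1}\sum_a(\hat\theta_a-\theta_a)^2$. Give the $\theta_a$ independent priors with density $\varepsilon^{-1}\cos^2(\pi\theta_a/2\varepsilon)$. This density is log-concave and has Fisher information $\pi^2/\varepsilon^2$. Let $p$ be the joint density of $\theta$ and the data. Both $p$ and $\partial_ap$ vanish at $\theta_a=\pm\varepsilon$. Integration by parts in $\theta_a$, with the data fixed, gives
\begin{align*}
\E[(\hat\theta_a-\theta_a)(\partial_a\log p)1_{A_a}]&=\P(A_a),\\
\E[(\partial_a\log p)^21_{A_a}]=\E[(-\partial_a^2\log p)1_{A_a}]&\le\E[O_a1_{A_a}]+\pi^2/\varepsilon^2 .
\end{align*}
Summing over $a$ and using the Cauchy--Schwarz inequality, we get $K^2\lesssim K^{2\beta+1}\sum_a\E(\hat\theta_a-\theta_a)^2$, as required.
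\end{proof}

Under partial ranking, the most informative measurements are those that fall near the edge of their subset. We single them out by giving the statistician randomized flags. Extra data can only lower the minimax risk, even if their law depends on $\theta$.

\begin{lemma}\label{flags}
Let $m\ge2$, $\omega>0$ and $\nu=n\omega+1/m$. The data of any design with budget $N$ can be supplemented so that, for all $\theta$,
\begin{equation}\label{flag1}
\sum_a\E_\theta O_a\lesssim N+\frac{Nn}{K^2\omega}+\frac{N\nu s}K ,
\end{equation}
and so that there are events $A_a$, determined by the supplemented data, with
\begin{equation}\label{flag2}
\sum_a\P_\theta(A_a^c)\lesssim N\nu,\qquad\sum_a\E_\theta[O_a1_{A_a}]\lesssim N+\frac{Nn}{K^2\omega}.
\end{equation}
\end{lemma}

\begin{proof}
Write $F=F_\theta$. In each set, call $Y_j=X_{(jm)}$ an \emph{edge}, and put $Y_0=0$. When a value $X$ is measured in $d_j$, reveal whether $X=Y_j$. If it is not, consider the two distances
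\[
\Delta^-=F(X)-F(Y_{j-1}),\qquad\Delta^+=F(Y_j)-F(X).
\]
For each distance $\Delta$, reveal an independently drawn bit that equals $b\in\{0,1\}$ with probability $q_b(\Delta)$, where
\[
q_0(\Delta)=\frac{\Delta^2}{\Delta^2+\omega^2},\qquad q_1(\Delta)=\frac{\omega^2}{\Delta^2+\omega^2}.
\]
Both functions satisfy $(-\log q_b)''(\Delta)\le4/\Delta^2$, and we extend them by zero to negative arguments. A measurement is \emph{flagged} if it is an edge or one of its bits is 1. The design ignores these extra data. Let $A_a$ be the event that no flagged value lies in $I_a$.

\emph{Step 1: an auxiliary design.} Imagine that the two edges of a subset are measured when the subset is first used. Given these edges, its other $m-1$ units form a sample from $f_\theta$ restricted to the interval between them, so for fixed $\theta$ they can be simulated. The edges are therefore collected by a randomized full-ranking design with budget $2N$. In the rest of the proof, $G$ runs over the gaps of this design. By Lemma \ref{gaps},
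\begin{equation}\label{chi}
\E\sum_G\frac{\{M_G-sF(G)\}^2}{F(G)}\le6sN .
\end{equation}
The subset used at step $i$ corresponds to a gap with $M_G=m-1$. Let $\ell_i$ be the probability of this gap. If $\ell_i<1/(4n)$, then $M_G-s\ell_i\ge m/4$. Each subset is used at most $m$ times, so
\begin{equation}\label{ell}
\E\sum_i\ell_i^{-1}\le4nN+\frac{16}m\,6sN=100\,nN .
\end{equation}

\emph{Step 2: counting flags.} Each of the first $\lfloor m/2\rfloor$ draws from a subset is its edge with conditional probability at most $2/m$. At most $2N/m$ subsets are used more than $m/2$ times. Hence the expected number of measurements that are edges is at most $4N/m$.

For any other measurement, given the past and the two edges, each $\Delta_i^\pm$ is uniform on $(0,\ell_i)$. The corresponding bit is then 1 with probability at most $\pi\omega/(2\ell_i)$. Also, $(\Delta_i^\pm)^{-2}1\{\text{bit}=0\}$ has mean at most $\pi/(2\omega\ell_i)$. By \eqref{ell},
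\begin{equation}\label{count}
\E\,\#\{i\text{ flagged}\}\lesssim N\nu,\qquad
\E\sum_{i\text{ unflagged}}\big\{(\Delta_i^-)^{-2}+(\Delta_i^+)^{-2}\big\}\lesssim\frac{Nn}\omega .
\end{equation}
This proves the first part of \eqref{flag2}.

The likelihood is a product of one factor for each set and a factor free of $\theta$. So $O_a$ is a sum over sets. If the factor of a set is an integral $\int H$ over missing data, its contribution to $O_a$ is
\begin{equation}\label{louis}
\E[-\partial_a^2\log H\mid\text{data}]-\var(\partial_a\log H\mid\text{data})\le\E[-\partial_a^2\log H\mid\text{data}]
\end{equation}
(Louis, 1982). We choose the missing data differently in two cases.

\emph{Step 3: a set with no flagged value in $I_a$.} The variables $e_j=F(Y_j)$ have joint density proportional to $\prod_j(e_j-e_{j-1})^{m-1}$, whatever $\theta$ is. If $X_i$ comes from $d_{j(i)}$ and has bits $b_i^\pm$, we may take
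\[
H=\prod_j(e_j-e_{j-1})^{m-1}\prod_if_\theta(X_i)\prod_{i\text{ not an edge}}
\frac{q_{b_i^-}\big(F(X_i)-e_{j(i)-1}\big)\,q_{b_i^+}\big(e_{j(i)}-F(X_i)\big)}{e_{j(i)}-e_{j(i)-1}} .
\]
Here $e_{j(i)}=F(X_i)$ if $X_i$ is an edge, and the other $e_j$ are integrated out. By \eqref{local}, $\theta_a$ enters only through the unflagged values in $I_a$, whose bits are 0. The extended function $q_0$ has a bounded Lipschitz derivative, and the denominators are cancelled by the first product. We may therefore differentiate twice under the integral. By \eqref{louis}, the contribution to $O_a$ is at most the conditional expectation of
\[
\sum_{i\text{ unflagged},\ X_i\in I_a}\Big[4+4K^{-2}\big\{(\Delta_i^-)^{-2}+(\Delta_i^+)^{-2}\big\}\Big].
\]
By \eqref{count}, the sum of these nonnegative bounds over all sets and all $a$ has mean $\lesssim N+Nn/(K^2\omega)$. Only this case occurs on $A_a$, which proves the second part of \eqref{flag2}.

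\emph{Step 4: a set with a flagged value in $I_a$.} Now take as missing data the edges of Step 1, on the original scale. Then
\[
H=\prod_xf_\theta(x)\prod_{\text{bits}}q_b(\Delta)\prod_GF(G)^{M'_G},
\]
where $x$ runs over the measured values and these edges, and $M_G'\le M_G$ counts the units of $G$ that remain unmeasured. This representation is valid for every set, and it shows that $\cL$ has the regularity stated before Lemma \ref{vt}.

Each $\Delta$ and each $F(G)$ is the probability of an interval. Such a probability is affine in $\theta$, depends on at most two coordinates of $\theta$, and has logarithmic derivatives bounded by 2. Summed over all sets and all $a$, the first two products therefore contribute at most $4\cdot3N+16\cdot2\cdot2N$ to $-\partial_a^2\log H$. For the third product we use $M\le2y+(M-y)^2/y$ with $y=sF(G)$, which gives
\[
\sum_GM_G\frac{(\int_G\phi_a)^2}{F(G)^2}
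\le2s\sum_G\frac{(\int_G\phi_a)^2}{F(G)}+\sum_G\frac{\{M_G-sF(G)\}^2}{sF(G)}\,\frac{(\int_G\phi_a)^2}{F(G)^2}.
\]
By \eqref{chi}, the last sum, added over all sets and all $a$, has mean at most $48N$. By the Cauchy--Schwarz inequality, the first term on the right is at most $2s\int\phi_a^2/f_\theta\le4s/K$. The number of pairs of a set and an index $a$ that fall under Step 4 is at most the number of flagged measurements. So Step 4 contributes $\lesssim N+N\nu s/K$ in expectation, and \eqref{flag1} follows.
\end{proof}

\begin{theorem}\label{lower}
For all $N$, $n$ and $m$, the following hold.
\begin{itemize}
\item[(i)] $\cR(N,n,m)\gtrsim\min(h_0,h_*)^{2\beta}$.
\item[(ii)] If a design measures at most one unit in each set, then every estimator has maximal MISE over $\cF$ at least a constant times $\min\{N^{-2\beta/(2\beta+1)},(Ns)^{-2\beta/(2\beta+3)}\}$.
\end{itemize}
\end{theorem}

\begin{proof}
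For (i), it suffices to obtain the bound $\min(h_0,h_j)^{2\beta}$ for each $j=1,\dots,4$. We apply Lemma \ref{vt}, with $A_a$ the whole sample space unless stated otherwise.

For $j=1$ and $j=4$ we may assume full ranking. The functions $\phi_a/f_\theta$ have disjoint supports, are bounded by 2, and have squared norms $\asymp1/K$ in $L^2(f_\theta)$. Theorem \ref{trace}, applied at $f_\theta$, gives $\sum_a\E_\theta O_a\lesssim N+Ns/K$. Taking $K=\lceil1/\min(h_0,h_1)\rceil$ settles $j=1$. For $j=4$, take $K=2N$ and let $A_a$ be the event that no measured value lies in $I_a$. At least $K/2$ of these events occur, and $O_a=0$ on $A_a$ by \eqref{lik} and \eqref{local}.

If $m=1$, then \eqref{ratios} shows that $h_3\le h_1$ and $\min(h_0,h_2)\le\min(h_0,h_1)$, so (i) is proved. Let $m\ge2$. With $\omega=(sK)^{-1/2}$, \eqref{flag1} becomes
\[
\sum_a\E_\theta O_a\lesssim N+Nn\sqrt s\,K^{-3/2}+Nn/K .
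\]
The last term is at most the first if $K\ge s$, and at most the second if $K\le s$. Taking $K=\lceil1/\min(h_0,h_2)\rceil$ settles $j=2$.

For $j=3$ we may assume that $h_3\ge h_2$. This gives $sh_3^{2\beta+1}\ge1$, and hence $m=sNh_3^{\beta+2}\ge Nh_3$. Put $h=\min(h_0,h_3)$, $\omega=1/(Nnh)$ and $K=\lceil C/h\rceil$. Then $N\nu\le2/h$. For a large constant $C$, \eqref{flag2} gives $\sum_a\P_\theta(A_a)\ge K/2$ and
\[
\sum_a\E_\theta[O_a1_{A_a}]\lesssim N+N^2n^2h^3\lesssim K^{2\beta+1}.
\]
This completes the proof of (i).

For (ii), assume full ranking and let $K$ be a multiple of 4. Take $A_a$ to be the whole space if $I_a\subset[1/4,3/4]$, and empty otherwise. A set contributes to $O_a$ only if its measured value lies in $I_a$. For the retained indices, both of its gaps then have probability at least $1/4$. So \eqref{lik} gives $\sum_aO_a1_{A_a}\le4N+16Ns/K^2$. Take $K=4\lceil\max\{1/h_0,(Ns)^{1/(2\beta+3)}\}\rceil$.
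\end{proof}

\subsection{An optimal design and estimator}

Estimating a density from a spacing is a classical idea; see Bloch and Gastwirth (1968). Here we must average short spacings from many sets, and a bias that is negligible within one set can dominate the average. We avoid this bias by working with
\[
\Lambda=-\log(1-F),\qquad\lambda=\Lambda'=f/(1-F).
\]
By the representation of R\'enyi (1953),
\begin{equation}\label{renyi}
\Lambda(X_{(r)})=\sum_{l=1}^r\frac{E_l}{s-l+1},\qquad r=1,\dots,s,
\end{equation}
where the $E_l$ are independent standard exponential variables. This leads to exactly unbiased estimating equations that are linear in $\lambda$.

\begin{theorem}\label{upper}
For all $N$, $n$ and $m$, there are a nonadaptive design with budget $N$ and an estimator such that
\[
\sup_{f\in\cF}\E\int_0^1(\hat f-f)^2\lesssim\min\{h_0,\max(h_*,1/n)\}^{2\beta}.
\]
If $m=1$, the design measures at most two units in each set.
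\end{theorem}

\begin{proof}
SRS with a piecewise polynomial projection estimator gives $h_0^{2\beta}$. Put $\delta=\max(h_*,1/n)$. It remains to attain $\delta^{2\beta}$. We may assume that $\delta$ is below a small constant, since otherwise $\hat f=1$ will do. We estimate $f$ on $[0,1/2]$ with half of the budget. The other half is treated in the same way after the reflection $x\mapsto1-x$.

\emph{Step 1: the design.} Let
\[
k=\min\Big\{\Big\lceil\frac m{\sqrt{s\delta}}\Big\rceil,\lfloor N\delta\rfloor\Big\},\qquad P=\Big\lfloor\frac N{6k}\Big\rfloor,\qquad R=P\delta,\qquad v=\frac1{s\delta}+\frac1{(nk\delta)^2}.
\]
Then $1\le k\le m$ and $R\ge N\delta/(12k)\ge1/12$. Since $\delta\ge h_*$,
\begin{equation}\label{vR}
\frac vR\lesssim\frac k{Ns\delta^2}+\frac1{Nn^2k\delta^3}
\lesssim\frac1{Ns\delta^2}+\frac1{Nn\sqrt s\,\delta^{5/2}}+\frac1{N^2n^2\delta^4}\lesssim\delta^{2\beta}.
\end{equation}
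Put $\kappa=1-1/(8B)$ and $t=\lceil n\delta\rceil$. For $i=1,\dots,P$, let $u_i=\kappa i/P$ and $j_i=\lceil nu_i\rceil$. In the $i$-th set, measure $k$ units from each of the subsets numbered $j_i$, $j_i+1$ and $j_i+1+t$. Call the three maxima $Z_i$, $Y_i$ and $Y_i'$. If $m=1$, omit the middle subset and put $Y_i=Z_i$.

\emph{Step 2: the estimating equations.} Let $\xi_i=\int_{Y_i}^{Y_i'}\lambda$. By \eqref{renyi}, $\mu_i=\E\xi_i$ does not depend on $f$, and so it is known. The ranks of $Z_i$, $Y_i$ and $Y_i'$ are independent of each other and of the $E_l$. The variable $Z_i$ involves only the $E_l$ with $l\le j_im$, and $\xi_i$ only those with $l>j_im$. Hence $\xi_i$ is independent of $Z_i$.

All ranks involved are at most $s(1-1/(16B))$, so the weights in \eqref{renyi} are $\asymp1/s$. The largest of $k$ ranks drawn from a subset falls $y$ or more places below the top of the subset with probability at most $e^{-ky/m}$. Its variance is therefore $\lesssim(m/k)^2$. Conditioning on the ranks, we obtain
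\begin{equation}\label{xi}
\mu_i\asymp\delta,\qquad\var(\xi_i/\mu_i)\lesssim v .
\end{equation}
Let $\eta_i$ be the average of the $(t+2)m$ variables $E_l$ that follow the rank of $Z_i$. It is independent of $Z_i$. For each fixed positive integer $q$, the moments of the gamma law give $\E\eta_i^q\lesssim1$ and $\var(\eta_i^q)\lesssim1/(s\delta)\le v$. Since $\lambda\ge1/B$,
\begin{equation}\label{eta}
\xi_i\lesssim\delta\eta_i,\qquad Y_i'-Z_i\lesssim\delta\eta_i .
\end{equation}

\emph{Step 3: coverage.} We claim that every interval $J=[x,x']\subset[0,3/4]$ of length $18B\delta$ satisfies
\begin{equation}\label{cover}
\P\big(\#\{i:Z_i\in J\}<R\big)\lesssim\delta^{2\beta}.
\end{equation}
We have $F(x')-F(x)\ge18\delta$ and $F(x')\le\kappa-1/(8B)$. The rank of $Z_i$, divided by $s$, is within $\delta$ of $u_i$. Let $\gamma=\beta-1/2>0$. By \eqref{vR}, $Rs\delta^2\gtrsim\delta^{-2\gamma}$. Thus either $s\delta^2\gtrsim\delta^{-\gamma}$ or $R\gtrsim\delta^{-\gamma}$.

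In the first case, consider the indices with $u_i\in[F(x)+2\delta,F(x')-2\delta]$. There are at least $14R-1\ge2R$ of them. By the Dvoretzky--Kiefer--Wolfowitz inequality, each has $\P(Z_i\notin J)\le2e^{-2s\delta^2}$. By Markov's inequality, half or more of them miss $J$ with probability at most $4e^{-2s\delta^2}\lesssim\delta^{2\beta}$.

In the second case, we bound the mean of the count. The mean is unchanged if all the $Z_i$ are taken, with fresh draws, from one set with empirical distribution function $F_s$. Then $Z_i\in J$ whenever $F_s(x)+\delta<u_i\le F_s(x')-\delta$, so the count is at least
\[
(P/\kappa)\big[\min\{F_s(x'),\kappa\}-F_s(x)-2\delta\big]-1 .
\]
Hoeffding's inequality and $s\ge1/\delta$ give $\P(F_s(x')>\kappa)\le\delta$. The mean is therefore at least $15R-1\ge2R$. The actual count is a sum of independent indicators, and Chernoff's inequality bounds the probability in \eqref{cover} by $e^{-R/4}\lesssim\delta^{2\beta}$.

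\emph{Step 4: the estimator.} Cover $[0,1/2]$ by consecutive cells $[x_0,x_0+H]$, where $H=A\delta$ and $A\ge1$ is a constant to be chosen. In a cell, put $x_l=x_0+lH/(D+1)$ for $l=0,\dots,D$, and define
\[
S_l=\{i:x_l\le Z_i\le x_l+18B\delta\},\qquad
T_l(g)=\frac1{|S_l|}\sum_{i\in S_l}\frac1{\mu_i}\int_{Y_i}^{Y_i'}g .
\]
Let $\hat p$ be the polynomial of degree at most $D$ with $T_l(\hat p)=1$ for every $l$. Put $\hat p=0$ if some $S_l$ is empty or there is no unique solution. On the cell, let $\hat\lambda$ be $\hat p$ truncated to $[0,4B^2]$, an interval that contains the values of $\lambda$ on $[0,3/4]$. Finally, set
\[
\hat f(x)=\hat\lambda(x)\exp\Big(-\int_0^x\hat\lambda\Big).
\]

\emph{Step 5: the risk.} Fix a cell and let $e_l=T_l(\lambda)-1$, which is the average of $\xi_i/\mu_i-1$ over $S_l$. Let $\Omega$ be the event that, for every $l$,
\[
|S_l|\ge R,\qquad|e_l|\le\tfrac12,\qquad|S_l|^{-1}\sum_{i\in S_l}\eta_i^{D+2}\le1+\E\eta_1^{D+2}.
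\]
Condition on the $Z_i$ and use Step 2, Chebyshev's inequality, \eqref{vR} and \eqref{cover}. This gives
\begin{equation}\label{good}
\P(\Omega^c)\lesssim\delta^{2\beta},\qquad\E[e_l^21_\Omega]\lesssim v/R\lesssim\delta^{2\beta}.
\end{equation}
We now work on $\Omega$. Let $p$ be a polynomial of degree at most $D$, and let $\|p\|$ be its maximum modulus on the cell. If $i\in S_l$ and $x\in[Y_i,Y_i']$, then $|x-x_l|\lesssim\delta(1+\eta_i)$, so $|p(x)-p(x_l)|\lesssim A^{-1}(1+\eta_i)^D\|p\|$. With \eqref{eta}, this yields
\begin{equation}\label{near}
|T_l(p)-T_l(1)p(x_l)|\lesssim\|p\|/A ,
\end{equation}
with a constant independent of $A$.

Let $p_0$ be the Taylor polynomial of $\lambda$ at $x_0$, of degree $D$. Then $|\lambda(x)-p_0(x)|\lesssim\lambda(x)(x-x_0)^\beta$ for all $x\in[x_0,1)$. For $x\le3/4$ this follows from Taylor's theorem. For larger $x$ it holds because $x-x_0\ge1/4$, $p_0$ is bounded and $\lambda\ge1/B$. Since $\beta+1\le D+2$, \eqref{eta} gives
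\begin{equation}\label{rem}
|T_l(\lambda-p_0)|\lesssim H^\beta .
\end{equation}
Choose $A$ large and then $\delta$ small. By \eqref{rem}, $T_l(p_0)\ge1/4$, so \eqref{near} gives $T_l(1)\gtrsim1$. As $\max_l|p(x_l)|\asymp\|p\|$, a second use of \eqref{near} shows that $\max_l|T_l(p)|\gtrsim\|p\|$ for every $p$. Thus the equations for $\hat p$ have a unique solution, and
\[
\|\hat p-p_0\|\lesssim\max_l|1-T_l(p_0)|\lesssim\max_l|e_l|+\delta^\beta .
\]
By \eqref{good} and the truncation, $\E\{\hat\lambda(x)-\lambda(x)\}^2\lesssim\delta^{2\beta}$ uniformly on $[0,1/2]$. The result follows from $|\hat f(x)-f(x)|\lesssim|\hat\lambda(x)-\lambda(x)|+\int_0^{1/2}|\hat\lambda-\lambda|$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Under full ranking, for all $N$ and $s$,
\[
\cR(N,s,1)\asymp\min\big\{N^{-\frac{2\beta}{2\beta+1}},\ (Ns)^{-\frac\beta{\beta+1}}+N^{-2\beta}\big\}.
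\]
A nonadaptive design with at most two measurements per set attains this rate.
\item[(ii)] If $s\asymp N^\tau$ with $1/(2\beta+1)<\tau<2\beta+2$, then every design with at most one measurement per set has maximal risk larger than the rate in (i) by a positive power of $N$.
\item[(iii)] Under partial ranking, whenever $nh_*\ge1$,
\[
\cR(N,n,m)\asymp\min\big\{N^{-\frac{2\beta}{2\beta+1}},\ (Ns)^{-\frac\beta{\beta+1}}+(Nn\sqrt s)^{-\frac{4\beta}{4\beta+5}}+(Nn)^{-\frac{2\beta}{\beta+2}}+N^{-2\beta}\big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) follows from Theorems \ref{lower} and \ref{upper}. For (i), let $m=1$ and use \eqref{ratios}. If $sh_1\ge1$, then $h_*=\max(h_1,h_4)$ and (iii) applies. If $sh_1<1$, then $h_0<h_1$ and both theorems give $h_0^{2\beta}$. Part (ii) follows by comparing the exponent in (i) with that in Theorem \ref{lower}(ii).
\end{proof}

These results also show how finely the ranker needs to work. Suppose that $sh_1\to\infty$ and $s\le N^{2\beta+1}$, so that the full-ranking rate is $h_1^{2\beta}$. By \eqref{ratios} and Theorems \ref{lower} and \ref{upper}, partial ranking attains this rate if and only if
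\[
m=O\big(\sqrt{sh_1}\big).
\]
The threshold is of the order of the standard deviation of the number of units of a set that fall within one bandwidth. When $nh_*<1$ and $m$ is unbounded, the two theorems remain valid but need not match, and we do not determine the rate in that case.

\section{Kernel density estimation under ranking errors}

The estimator of Section 3 uses the numbers $\mu_i$, which presuppose correct ranking. In contrast, the kernel estimator of Nazari et al.\ (2014) has the same bias as under SRS whatever the misplacement probabilities are. In this section, we keep that property and obtain the faster rate by sampling systematically within each set.

Suppose that the ranker arranges a set as $X_{[1]},\dots,X_{[s]}$. If only subsets are declared, the order within them is taken at random. The mechanism is unknown and may depend on the values and on auxiliary variables. It acts independently and identically on different sets. We measure its error by
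\[
\sigma^4=\frac1s\sum_{r=1}^s\E\big(X_{[r]}-X_{(r)}\big)^4 .
\]
Let $N=kL$ with $k\le s$. For each of $L$ sets, draw an independent variable $V$, uniform on $(0,1)$, and measure the units with judgment ranks
\[
r_l=\lceil s(l-V)/k\rceil,\qquad l=1,\dots,k .
\]
Let $W$ be a real even Schwartz function whose Fourier transform $\int W(x)e^{-2\pi i\zeta x}dx$ equals 1 near $\zeta=0$ and has compact support in $(-1/B,1/B)$. With $h=1/k$, define
\[
\hat f_W(x)=\frac1{Nh}\sum_{i=1}^NW\Big(\frac{x-X_i}h\Big).
\]

\begin{theorem}\label{kernel}
Let $f\in\cF$ and let $J\subset(0,1)$ be a compact interval. For every ranking mechanism,
\begin{itemize}
\item[(i)] $\E\hat f_W(x)$ is the same as under SRS;
\item[(ii)] with a constant that also depends on $J$ and $W$,
\[
\E\int_J(\hat f_W-f)^2\lesssim h^{2\beta}+\frac1{Nsh^2}+\frac{\sigma^2}{Nh^3}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Each judgment rank is selected with probability $k/s$, independently of the set, which gives (i). The kernel has integral one and vanishing moments of all positive orders, so the bias on $J$ is $O(h^\beta)$. The estimator is the average of $L=Nh\ge1$ independent copies of $T(x)=\sum_lW(k(x-X_{[r_l]}))$. It therefore suffices to prove that
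\begin{equation}\label{goal}
\int_J\var T(x)\,dx\lesssim h^{2\beta}+k/s+k^2\sigma^2 .
\end{equation}
Define $T_0$ in the same way as $T$, with $X_{(r_l)}$ in place of $X_{[r_l]}$.

\emph{Step 1: ranking errors.} Put $y_l=kX_{(r_l)}$, $y_l'=kX_{[r_l]}$, $\Delta_l=|y_l'-y_l|$ and $w(y)=(1+|y|)^{-2}$. For $\chi\in L^2(\mathbb R)$, let $\chi^*$ be its uncentred Hardy--Littlewood maximal function. Since $|W'|\lesssim w$,
\[
|(W*\chi)(y_l')-(W*\chi)(y_l)|\lesssim\Delta_l\,(w*\chi^*)(y_l).
\]
Let $S(y)=\sum_lw(y-y_l)$. By duality, the maximal inequality $\|\chi^*\|_2\lesssim\|\chi\|_2$ and H\"older's inequality,
\[
k\int(T-T_0)^2\lesssim\int\Big\{\sum_l\Delta_lw(y-y_l)\Big\}^2dy\lesssim\Big(\sum_l\Delta_l^4\Big)^{1/2}\Big(\int S^3\Big)^{1/2}.
\]
We have $\E\sum_l\Delta_l^4=k^5\sigma^4$. If $N_j$ of the $y_l$ lie in $(j-1,j]$, then Jensen's inequality gives $\int S^3\lesssim\sum_{j=1}^kN_j^3$. Also $N_j\le1+(k/s)N_j'$, where $N_j'$ counts all units of the set in $((j-1)/k,j/k]$. This count is binomial with mean at most $Bs/k$, so $\E N_j^3\lesssim1$. Hence $\E\int(T-T_0)^2\lesssim k^2\sigma^2$.

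\emph{Step 2: lattice sums.} Fix $x\in J$ and put $u=F(x)$. Extend $Q=F^{-1}$ beyond $[0,1]$ with slope one, and let
\[
\rho(z)=k\{Q(u+z/k)-x\},\qquad\psi=W\circ\rho .
\]
Since $\rho(0)=0$ and $1/B\le\rho'\le B$, both $\psi$ and $\psi'$ decay faster than any power, uniformly in $k$, $x$ and $f$. Let $e(z)=\rho(z)-z/f(x)$. Taylor's theorem gives
\[
e(z)=p(z)+O(h^\beta|z|^{\beta+1}),\qquad p(z)=\sum_{j=2}^{D+1}Q^{(j)}(u)h^{j-1}z^j/j! .
\]
This remains true when $u+hz\notin[0,1]$, because then $|hz|\gtrsim1$. Now expand $W$ to order $D$ about $z/f(x)$. The segment from $z/f(x)$ to $\rho(z)$ stays at distance at least $|z|/B$ from zero, so
\[
|\psi(z)-\Psi(z)|\lesssim h^\beta w(z),\qquad\text{where}\quad\Psi(z)=\sum_{j=0}^DW^{(j)}\Big(\frac z{f(x)}\Big)\frac{p(z)^j}{j!}.
\]
The function $\Psi$ is a Schwartz function whose Fourier transform is supported in $(-1,1)$. By the Poisson summation formula, uniformly in $b\in\mathbb R$,
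\begin{equation}\label{lattice}
\sum_{z\in\mathbb Z-b}\psi(z)=\int\Psi+O(h^\beta).
\end{equation}

\emph{Step 3: fluctuations about the lattice.} As $X$ runs over a set, the numbers $F(X)-u$ modulo 1 are independent and uniform. Let $U_1<\dots<U_s$ be their order statistics, extended to all integer indices by $U_{i+s}=U_i+1$. Moments of the beta law give $\|U_i-i/s\|_q\lesssim(1+|i|)^{1/2}/s$ for each fixed $q$, where $\|\cdot\|_q$ is the $L^q(\P)$ norm.

Let $M$ be the number of units of the set below $x$, and put $b=V+kM/s$. Then $b$ modulo 1 is independent of the set. Moreover, $F(X_{(r)})-u=U_{r-M}$ and $r_l-M=\lceil s(l-b)/k\rceil$. Therefore
\[
T_0(x)=\sum_{z\in\mathbb Z-b}\psi(z+\epsilon_z)+O(h^\beta),\qquad\epsilon_z=kU_{\lceil sz/k\rceil}-z .
\]
The remainder accounts for the terms $z=l-b$ with $l\notin\{1,\dots,k\}$. For each nonzero integer $j$ there are $k$ such terms, with arguments $k\{F(X_{(r)})-u+j\}$ of modulus $\gtrsim k|j|$, so their total is $O(h^\beta)$.

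Given $b$ modulo 1, we have $\|\epsilon_z\|_q\lesssim\{(1+|z|)k/s\}^{1/2}$. Also,
\[
|\psi(z+\epsilon_z)-\psi(z)|\lesssim|\epsilon_z|(1+|\epsilon_z|)^6(1+|z|)^{-6}.
\]
The right side has $L^2(\P)$ norm $\lesssim(k/s)^{1/2}(1+|z|)^{-5/2}$, which is summable over the lattice. By Minkowski's inequality and \eqref{lattice}, $\var T_0(x)\lesssim h^{2\beta}+k/s$. Together with Step 1, this proves \eqref{goal}.
\end{proof}

Suppose that $N^{1/(2\beta+1)}\le s\le N^{2\beta+1}$, and take $k\asymp1/h_1$. Theorem \ref{kernel} then gives the rate $(Ns)^{-\beta/(\beta+1)}$ on $J$ whenever $\sigma^2\lesssim h_1/s$. The estimator needs no knowledge of the ranking errors, and the design ranks only about $Nh_1$ sets instead of $N$. In the misplacement model used by Nazari et al.\ (2014), a unit placed in $d_j$ belongs to $d_{j'}$ with probability $\alpha_{jj'}$, independently of the order statistics. In that model,
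\[
\sigma^4\lesssim n^{-5}\sum_{j,j'}\alpha_{jj'}(1+|j-j'|)^4 .
\]
Thus the ranker may misplace units by about $\sqrt{sh_1}$ positions without affecting the rate. The theorem gives no improvement over SRS when gross errors occur with a fixed positive probability.

\section{Comparing the designs}

We illustrate the results for $\beta=2$, the setting of second-order kernels. Table \ref{tab} lists the exponent $e$ in the risk $N^{-e}$ under full ranking with $s\asymp N^\tau$. The middle row is the limit that Theorem \ref{lower}(ii) places on RSS and PROS sampling, with any allocation and any estimator.

\begin{table}[h]
\centering
\caption{Exponents of the maximal MISE for $\beta=2$ and $s\asymp N^\tau$. Larger values are better.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline\hline
Design & $\tau=1/5$ & $\tau=2/5$ & $\tau=1/2$ & $\tau=1$\\
\hline
SRS & $4/5$ & $4/5$ & $4/5$ & $4/5$\\
One unit per set (at best) & $4/5$ & $4/5$ & $6/7$ & $8/7$\\
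Two units per set (optimal among all designs) & $4/5$ & $14/15$ & $1$ & $4/3$\\
\hline\hline
\end{tabular}
\end{table}

With sets of size $\sqrt N$, pairs estimate the whole density at the rate $1/N$. For partial ranking, let $s\asymp N$ and $m\asymp N^\mu$. Theorem \ref{main}(iii) gives the optimal exponent $4/3$ for $\mu\le1/3$, and $(20-8\mu)/13$ for $1/3\le\mu\le8/11$. At $\mu=1/2$ this is $16/13$, which exceeds $8/7$. A ranker who forms only $\sqrt N$ subsets, used with the design of Section 3, therefore gives a faster rate than a complete ranker used with any design that measures one unit per set. These comparisons concern orders of magnitude; we have not optimized the constants or studied small samples.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barabesi, L. and Fattorini, L. (2002). Kernel estimators of probability density functions by ranked-set sampling. \emph{Comm. Statist. Theory Methods} 31, 597--610.
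\item Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21(236), 1--30.
\item Bloch, D. A. and Gastwirth, J. L. (1968). On a simple estimate of the reciprocal of the density function. \emph{Ann. Math. Statist.} 39, 1083--1085.
\item Chen, Z. (1999). Density estimation using ranked-set sampling data. \emph{Environ. Ecol. Stat.} 6, 135--146.
\item Chen, Z. (2000). The efficiency of ranked-set sampling relative to simple random sampling under multi-parameter families. \emph{Statist. Sinica} 10, 247--263.
\item Ghosh, K. and Tiwari, R. C. (2008). Estimating the distribution function using $k$-tuple ranked set samples. \emph{J. Statist. Plann. Inference} 138, 929--949.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
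\item Hatefi, A. and Jafari Jozani, M. (2015). Information content of partially rank-ordered set samples. arXiv:1504.07336.
\item Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \emph{Ann. Statist.} 25, 1036--1049.
\item Javier, M. (2019). \emph{$k$-Tuple Sampling from Partially Rank-Ordered Sets}. Ph.D. dissertation, University of Nevada, Las Vegas.
\item Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B} 44, 226--233.
\item McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. \emph{Aust. J. Agric. Res.} 3, 385--390.
\item Nazari, S., Jafari Jozani, M. and Kharrati-Kopaei, M. (2014). Nonparametric density estimation using partially rank-ordered set samples with application in estimating the distribution of wheat yield. \emph{Electron. J. Stat.} 8, 738--761.
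\item Ozturk, O. (2011). Sampling from partially rank-ordered sets. \emph{Environ. Ecol. Stat.} 18, 757--779.
\item Park, S. (1996). Fisher information in order statistics. \emph{J. Amer. Statist. Assoc.} 91, 385--390.
\item R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4, 191--231.
\item Wang, Y.-G., Chen, Z. and Liu, J. (2004). General ranked set sampling with cost considerations. \emph{Biometrics} 60, 556--561.
\item Yuan, D., Guo, T. and Huang, Z. (2025). Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879.
\item Zamanzade, E. and Al-Omari, A. I. (2016). New ranked set sampling for estimating the population mean and variance. \emph{Hacet. J. Math. Stat.} 45, 1891--1905.
\end{list}

\end{document}
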